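# The Size of Tight Occupation-Time Barriers for Scalar Linear Systems with Discrete Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative barriers of Xue, Wang and Ong bound the probability of $k$ safe visits to a target through conditions that do not involve $k$. We show that $k$ returns in the size of the barrier once the bound has to be accurate. We study $X_{t+1}=\lambda X_t+d_t$, $\lambda\in[1/2,1)$, with a fair two-valued disturbance and a sufficiently small probability of failure. Let $S(k)$ be the least number of coefficients of a piecewise polynomial dissipative barrier whose bound is within a factor two of the truth. For almost every position of the target's boundary, $S(k)=\Theta(\log k)$ if $1/\lambda$ is a Pisot number, $S(k)=\Theta(\log^{D-1}k)$ if it is a Salem number of degree $D$, and $S(k)$ is not polylogarithmic otherwise. For such targets, and for almost every $\lambda<2/3$ or $\lambda=2^{-1/m}$, we obtain $S(k)=k^{\log_2(2\lambda)\pm\eta}$, where $\eta$ tends to zero with the failure probability. The exponent in the bound $S(k)=O(k)$, valid throughout this family, therefore cannot be lowered.

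## 1 Introduction

The constrained occupation time of a stochastic system counts its visits to a target before it leaves a safe set. Xue, Wang and Ong [23] bound the probability of at least $k$ visits by a single *dissipative barrier*, whose value is multiplied by a constant at each visit. Unlike counter-based certificates [19], such a barrier is checked in the same way for every $k$. They work out scalar linear examples with two-valued noise, verify piecewise polynomial barriers interval by interval, and propose ReLU networks for synthesis.

However, an error $\varepsilon$ in the certified decay rate becomes a factor $(1+\varepsilon)^k$ in the bound. An accurate barrier must therefore be close to the optimal one. The multiplier makes the optimal barrier jump at every state from which the boundary of the target can be hit exactly, and a barrier with few pieces cannot follow many jumps.

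In this paper, we determine what this costs for the dynamics in the examples of [23], with a general contraction rate $\lambda$ and a small failure probability. In this family a *measurable* barrier is accurate for all $k$ at once, so the whole cost lies in representing it.

Our contributions are as follows. All concern a sufficiently small failure probability and almost every position of the target's boundary.

1. **An arithmetic classification.** Accurate piecewise polynomial barriers of polylogarithmic size exist exactly when $1/\lambda$ is a Pisot or Salem number. In both cases we find the optimal size up to a constant factor (Theorem 3).
2. **The polynomial exponent.** For almost every $\lambda\in(1/2,2/3)$, and for $\lambda=2^{-1/m}$, the exponent of the optimal size tends to $\log_2(2\lambda)$ as the failure probability tends to zero (Theorem 4). Thus, for every $\eta>0$, one fixed scalar system needs size $k^{1-\eta}$, while $O(k)$ suffices throughout the family.
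3. **Extensions of the lower bounds.** They persist with finite horizons and additive drift. They also hold for counter certificates that use a common template and are accurate from every target state (Corollary 2).

### Related Work

**Barrier Certificates.** The framework of [23] has a continuous-time counterpart [22]. Converse theorems for reach-avoid and $\omega$-regular properties [1,20,21] concern the existence of certificates. Mazouz et al. [15] show that piecewise constant barriers match continuous ones in the limit of fine partitions. Delimpaltadakis and Gleizer [6] prove lower bounds on the size of abstractions with a prescribed average trajectory distortion. Our bounds concern a single property and hold for every partition into intervals and every choice of degrees. We know of no earlier size lower bound for occupation-time barriers.

**Expansions in Non-Integer Bases.** The jumps of the optimal barrier are the remainders of all expansions of one number in base $1/\lambda$. Feng and Sidorov [8] and Kempton [12] prove exponential growth of the number of prefixes of such expansions. We need to count *distinct, well-separated remainders*, which can be far fewer. Baker [3] studied when the set of remainders is finite in a Pisot base.

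Several of our tools are borrowed. The lattice and norm arguments go back to Garsia [9], and the use of random expansions follows [8,12]. Lemma 6 is close to constructions of Akiyama and Komornik [2]; we derive it from Feng's density theorem [7]. The root-separation argument is as in [5], and the pair count is as in [4]. Lemma 1 is an instance of Nagaev's spectral method [10].

Section 2 states the problem, Section 3 proves the size bounds, Section 4 gives examples, and Section 5 concludes. The Appendix counts the remainders.

**Notations**: $|A|$ is the length of an interval or word, or the cardinality of a finite set. "Almost every" refers to Lebesgue measure. The letter $C$ denotes positive constants that may depend on the system and on fixed parameters, but not on $k$, $n$, $\varepsilon$ or the barrier. $BV$ is the Banach space of functions on $[0,1]$ with finite norm $\|g\|=\sup|g|+\operatorname{Var}g$, where $\operatorname{Var}$ is the pointwise total variation.

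## 2 Preliminaries

### 2.1 Problem Formulation

Fix $\lambda\in[1/2,1)$ and $c,q\in(0,1)$. Put $b=1/\lambda$ and $\bar q=(1-q)/2$. We consider

$$X_{t+1}=\lambda X_t+d_t,\qquad X_0=0,\qquad \mathcal X=[0,1],\qquad \mathcal T=[c,1].\tag{1}$$

The $d_t$ are independent and equal $0$, $1-\lambda$ and $2$ with probabilities $\bar q$, $\bar q$ and $q$. The value $2$ is a failure, which leaves the safe set $\mathcal X$. For $\lambda=1/2$ and without failures, (1) is affinely equivalent to the dynamics $X_{t+1}=0.5X_t\pm0.1$ of [23] on its invariant interval.

Let $N_{\mathcal T}(N)$ count the times $t\le N$ with $X_t\in\mathcal T$ and $X_0,\dots,X_t\in\mathcal X$. Let $p_k=\mathbb P(N_{\mathcal T}(\infty)\ge k)$.

Write $f_0(x)=\lambda x$ and $f_1(x)=\lambda x+1-\lambda$. For $a\ge1$, let $\rho_a=1+(a-1)\mathbf 1_{\mathcal T}$ and

$$\mathcal P_ag(x)=\tfrac12\sum_{i=0,1}\rho_a(f_ix)\,g(f_ix),\qquad \mathcal L_a=(1-q)\mathcal P_a .$$

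A *dissipative barrier* is a measurable $v:\mathcal X\to\mathbb R_{\ge0}$, together with $\alpha\in(0,1)$ and $\beta\ge0$, such that

$$\mathcal L_{1/\alpha}v\le v+\beta/\alpha\ \text{ on }\mathcal X,\qquad v\ge1\ \text{ on }\mathcal T.\tag{2}$$

This is the condition of [23, Theorem 1] with $v=0$ outside $\mathcal X$, which is the most permissive choice. For $1\le N<\infty$ and $1\le k\le N+1$, that theorem gives

$$\mathbb P(N_{\mathcal T}(N)\ge k)\le B:=\Big(v(0)+\frac\beta\alpha\sum_{t=1}^N\alpha^{-t}\Big)\alpha^k .\tag{3}$$

For $N=\infty$ it requires $\beta=0$ and gives $B=v(0)\alpha^k$.

**Definition 1 (Size).** A *template* is a finite partition of $\mathcal X$ into intervals, possibly single points, with a degree bound on each. Its *size* is the sum of (degree $+1$) over the intervals. The size of a piecewise polynomial is the least size of a template that contains it.

**Problem 1 (Size of Tight Barriers).** Determine the growth of $S(k)$, the least size of a piecewise polynomial dissipative barrier with $\beta=0$ and $v(0)\alpha^k\le2p_k$.

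The breakpoints, degrees, coefficients and $\alpha$ may all depend on $k$.

### 2.2 Words, Algebraic Numbers, and Bernoulli Convolutions

For $w\in\{0,1\}^n$, let $f_w=f_{w_1}\circ\dots\circ f_{w_n}$. The *cylinder* $I_w=f_w(\mathcal X)$ has length $\lambda^n$, and the cylinders of each length cover $\mathcal X$. With $[w]=\sum_iw_ib^{n-i}$ we have $f_w(0)=(b-1)\lambda^n[w]$. Define

$$y_w=f_w^{-1}(c)=b^nc-(b-1)[w],\qquad \mathcal O_n=\{y_w:|w|=n\}\cap\mathcal X,\qquad \mathcal O_{\le n}=\bigcup_{1\le j\le n}\mathcal O_j .$$

Thus $\mathcal O_n$ is the set of safe states from which $c$ can be hit in exactly $n$ steps.

A real algebraic integer $b>1$ is a *Pisot number* if its other conjugates have modulus less than one; this includes $b=2$. It is a *Salem number* if they have modulus at most one, with equality for some. The conjugates of a Salem number of degree $D$ are $b$, $1/b$ and $D-2$ non-real points of the unit circle.

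Let $\mathcal Q$ be the set of polynomials with coefficients in $\{-1,0,1\}$. Let $\nu$ be the law of $(1-\lambda)\sum_{i\ge1}e_i\lambda^{i-1}$, where the $e_i$ are independent fair bits.

**Proposition 1 (Feng [7]).** *If $b\in(1,2)$ is not a Pisot number, then $\{Q(b):Q\in\mathcal Q\}$ is dense in $\mathbb R$.*

**Proposition 2 (Bernoulli Convolutions).** *For almost every $\lambda\in(1/2,1)$:*

- *(P1) $\nu$ has a density in $L^2$ [18], which is positive almost everywhere on $\mathcal X$ [14];*
- *(P2) for each $\eta>0$, all intervals $A$ satisfy $\nu(A)\le C_\eta|A|^{1-\eta}$ [16].*

**Proposition 3 (Transversality [17]).** *No power series $G$ with constant term $1$ and coefficients in $\{-1,0,1\}$ has a double zero in $(0,0.668)$. Hence, by compactness, $\{\lambda\in[1/2,2/3]:|G(\lambda)|\le t\}$ has measure at most $Ct$, uniformly in $G$ and $t>0$.*

## 3 The Size of Tight Dissipative Barriers

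We first describe the optimal barrier. We then bound $S(k)$ on both sides in terms of $\mathcal O_{\le n}$, and finally evaluate these bounds.

### 3.1 The Optimal Barrier

Let $K_n$ be the largest number of words of length $n$ whose cylinders share a point. Call $\theta\in(0,1)$ *admissible* if $K_n=O((2\theta_0)^n)$ for some $\theta_0<\theta$. Admissible numbers exist, because $K_n$ is submultiplicative and $I_{0^n}\cap I_{1^n}=\emptyset$ once $\lambda^n<1/2$.

Fix $\ell_0$ with $1-\lambda^{\ell_0}\ge c$, so that $f_1^{\ell_0}(\mathcal X)\subseteq\mathcal T$. We shall use the expansion

$$\mathcal P_a^ng(x)=2^{-n}\sum_{|w|=n}g(f_wx)\prod_{j=1}^n\rho_a(f_{w_j\cdots w_n}x).\tag{4}$$

**Lemma 1.** *Let $\theta$ be admissible. There is $a_0\in(1,2]$ such that, for $a\in[1,a_0]$, the operator $\mathcal P_a$ on $BV$ has an eigenvalue $r(a)\in[1,a]$ with a nondecreasing eigenfunction $h_a:\mathcal X\to[0.95,1.05]$ and a positive eigenfunctional $\mu_a$. They satisfy $\mu_a(1)=\mu_a(h_a)=1$ and, uniformly in $a$,*

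$$\|r(a)^{-n}\mathcal P_a^ng-\mu_a(g)h_a\|\le C\theta^n\|g\|.\tag{5}$$

*Moreover, $r$ is analytic, $r(1)=1$, and $r'$ is bounded below by a positive constant.*

*Proof.* By (4),

$$\operatorname{Var}(\mathcal P_1^ng)\le2^{-n}\sum_{|w|=n}\operatorname{Var}_{I_w}g\le2^{-n}K_n\operatorname{Var}g.$$

For real $g$, the intervals $[\inf\mathcal P_1^ng,\sup\mathcal P_1^ng]$ are nested. Hence $\mathcal P_1^ng$ converges in $BV$ to a constant $\mu_1(g)$, with error $O(\theta_0^n\|g\|)$. So $1$ is a simple eigenvalue of $\mathcal P_1$, and the remaining spectrum has modulus at most $\theta_0$.

The bounded operator $\mathcal P_a$ is affine in $a$. Analytic perturbation theory [11, Chapter VII, §1.3] gives, for $a$ near $1$, a simple real eigenvalue $r(a)$ and a rank-one eigenprojection $E_a$, both analytic in $a$. The remaining spectrum stays inside the circle of radius $\theta$. Integrating the resolvent over that circle gives $\|\mathcal P_a^n-r(a)^nE_a\|\le C\theta^n$.

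Put $h_a=E_a1$ and write $E_ag=\mu_a(g)h_a$. Then $\mu_a(1)=\mu_a(h_a)=1$, and $h_a\to1$ as $a\to1$. Since $E_a=\lim r(a)^{-n}\mathcal P_a^n$, formula (4) shows that $\mu_a$ is positive and $h_a$ is nondecreasing. Next, $r(a)=\mu_a(\mathcal P_a1)\in[1,a]$, which gives (5). Finally, $r'(1)=\mu_1(\mathbf 1_{\mathcal T})=\mu_1(\mathcal P_1^{\ell_0}\mathbf 1_{\mathcal T})\ge2^{-\ell_0}$. ∎

From now on, $q$ is so small that $(1-q)r(a_*)=1$ has a solution $a_*\in(1,a_0]$. Note that $a_*\to1$ as $q\to0$. Put $\alpha_*=1/a_*$, and write $h,\mu,\mathcal L$ for $h_{a_*},\mu_{a_*},\mathcal L_{a_*}$. For an interval $A$, write $\mu(A)=\mu(\mathbf 1_{A\cap\mathcal X})$.

By (4) and (5), $g_n:=\mathcal L^n1$ is a step function with jumps only in $\mathcal O_{\le n}$, and $\|h-g_n\|\le C\theta^n$.

**Lemma 2.** *Put $J_n=\frac12(a_*-1)(2a_*)^{-n}$.*

1. *For all $k\ge1$, $\;0.9\,\alpha_*^k\le p_k\le1.11\,\alpha_*^k$.*
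2. *If $y\in\mathcal O_{\le n}$ and $0\le x<y<x'\le1$, then $h(x')-h(x)\ge J_n$.*
3. *For every interval $A$ and every $\ell$, $\;\mu(A)\ge(2a_*)^{-\ell}\,|\{w\in\{0,1\}^\ell:I_w\subseteq A\}|$.*

*Proof.* (1) The process $a_*^{N_{\mathcal T}(t)}h(X_t)$, set to zero from the first failure on, is a martingale. Stopped at the time $\tau$ of the $k$-th safe visit, it is bounded. A failure occurs almost surely, so $h(0)=a_*^k\,\mathbb E[h(X_\tau);\tau<\infty]$. Now use $0.95\le h\le1.05$.

(2) Let $y=y_w$ with $|w|=j\le n$, and expand $h=r(a_*)^{-j}\mathcal P_{a_*}^jh$ by (4). Every factor in every summand is positive and nondecreasing. In the summand of $w$, the factor $\rho_{a_*}\circ f_w$ rises from $1$ to $a_*$ at $y$, and the other factors have product at least $0.95$.

(3) Use $\mu(A)=r(a_*)^{-\ell}\mu(\mathcal P_{a_*}^\ell\mathbf 1_A)$ and (4). ∎

In particular, the measurable barrier $h/0.95$ with $\alpha=\alpha_*$ is within a factor two for every $k$.

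### 3.2 Upper Bounds via Step Barriers

Giving up $O(1/k)$ in the rate leaves enough slack to round the eigenfunction to a step function.

**Theorem 1 (Step Barriers).** *For all large $k$ and all $n\ge0$,*

$$S(k)\le1+|\mathcal O_{\le n}|+Ck\theta^n .$$

*In particular, $S(k)=O(k)$ for every $\lambda$ and $c$ and all sufficiently small $q$.*

*Proof.* Let $a=a_*/(1+\frac1{10k})$. By Lemma 1, $\mathcal L_ah_a\le(1-\varepsilon)h_a$ with $\varepsilon=1/(Ck)$.

The step function $r(a)^{-n}\mathcal P_a^n1$ has at most $1+|\mathcal O_{\le n}|$ pieces, and its difference from $h_a$ has variation at most $C\theta^n$. A function of variation $V$ is uniformly within $t$ of a step function with at most $1+V/t$ pieces. Hence some step function $g$ of the stated size satisfies $|g-h_a|\le\varepsilon/4$. Then

$$\mathcal L_ag\le(1+\varepsilon/3)(1-\varepsilon)h_a\le(1-\varepsilon/3)h_a\le g.$$

For large $k$ we have $0.94\le g\le1.06$. So $v=g/0.94$ satisfies (2) with $\alpha=1/a$ and $\beta=0$. Its bound is at most $1.13\,e^{0.1}\alpha_*^k\le2p_k$. ∎

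### 3.3 Lower Bounds via Forced Oscillation

An *$\varepsilon$-barrier* is a piecewise polynomial $v$ with $\inf v>0$ and $\mathcal Lv\le(1+\varepsilon)v$. We first show that accurate certificates yield $\varepsilon$-barriers with $\varepsilon=O(1/k)$, even when they use a counter.

A *counter certificate of size $s$* consists of functions $v_0,\dots,v_{k-1}\ge0$ in a common template of size $s$, and $v_k=1$, such that

$$v_j(x)\ge\bar q\sum_{i=0,1}v_{j+\mathbf 1_{\mathcal T}(f_ix)}(f_ix)\qquad(j<k,\ x\in\mathcal X).\tag{6}$$

Then $v_0(x)$ bounds the probability of $k$ further safe visits from $x$. By the proof of Lemma 2(1), that probability is $\Theta(\alpha_*^k)$ uniformly in $x$. Note that the size counts the template only once.

**Lemma 3.** *Fix $F\ge1$. For large $k$, each of the following yields a $(C/k)$-barrier of size at most $s$:*

1. *a dissipative barrier of size $s$ whose bound (3), for some horizon, satisfies $B\le F\alpha_*^k$;*
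2. *a counter certificate of size $s$ with $v_0\le F\alpha_*^k$ on $\mathcal T$.*

*Proof.* (1) If $\beta>0$, then $N$ is finite and $B\ge\beta\alpha^{k-N-1}\ge\beta$. So in all cases $\beta\le F\alpha_*^k$.

At $x=1$, condition (2) gives $\bar q\,v(1)\le\alpha v(1)+\beta$. Hence $\alpha\ge\bar q-\beta\ge\bar q/2$. Iterating $v(x)\ge\bar q\,v(f_1x)-\beta/\alpha$ gives

$$v\ge\bar q^{\,\ell_0}-\ell_0\beta/\alpha\ge\bar q^{\,\ell_0}/2.$$

From $v(0)\alpha^k\le B$ we now get $\alpha\le(1+C/k)\alpha_*$. Therefore

$$\mathcal Lv\le\max(1,\alpha/\alpha_*)\,(v+\beta/\alpha)\le(1+C/k)v.$$

(2) We sum over the counter, as in converse Lyapunov theorems. Put $\alpha=F^{1/k}\alpha_*$ and $v=\sum_{j<k}\alpha^jv_j$. On $\mathcal T$ we have $\alpha^{-1}v_0\le\alpha^{k-1}v_k$, and so $\alpha^{-1}v\le\sum_{j<k}\alpha^jv_{j+1}$ there. With (6), this gives $\mathcal L_{1/\alpha}v\le v$, and hence $\mathcal Lv\le F^{1/k}v$. Finally, $\inf v>0$ because (6) implies $v_{k-1}\ge\bar q^{\,\ell_0}$. ∎

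Theorem 2 is our main tool. A multiple of an $\varepsilon$-barrier must be close to $h$ outside a set of small mass. It therefore rises steeply across most jumps of $h$ and slowly between them. After a linear function is subtracted it oscillates, and each oscillation costs a coefficient.

**Theorem 2 (Forced Oscillation).** *There is a constant $C_1$ with the following property. Let $n\ge1$, $j\ge0$, $0<\delta\le\Delta/8$ and $\zeta>0$. Suppose that:*

1. ***Separation:*** *$\mathcal O_{\le n}$ contains $M\ge1$ points that are pairwise at least $\Delta$ apart.*
2. ***Mass:*** *for each such point $y$, both $(y-\delta,y)$ and $(y,y+\delta)$ have $\mu$-mass at least $\zeta$.*
3. ***Accuracy:*** *$0<\varepsilon\le1/2$ and $C_1\varepsilon\log(M/\varepsilon)\le M\zeta J_n$.*

*Then the size $s$ of every $\varepsilon$-barrier satisfies*

$$s\ge\frac M2-|\mathcal O_{\le j}|-\frac{16\,\delta\operatorname{Var}(h-g_j)}{J_n\Delta}.\tag{7}$$

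*Proof.* Let $v$ be an $\varepsilon$-barrier of size $s$. We may assume $s\le M$. For any reals $\kappa$ and $\Lambda$, the set $\mathcal X$ splits into at most $s$ intervals on which $\kappa v(x)-\Lambda x$ is monotone.

**Step 1: Truncation.** As $\kappa$ increases from $0$, the value $\mu(\min(\kappa v,2h))$ moves continuously from $0$ to $2$. Choose $\kappa$ such that $u=\min(\kappa v,2h)$ has $\mu(u)=1$. Since $\mathcal L$ is positive and $\mathcal Lh=h$, we have $\mathcal Lu\le(1+\varepsilon)u$.

The function $\min(\kappa v,3)$ has at most $s$ monotone pieces and values in $[0,3]$. As $u$ is its minimum with $2h$, we get $\|u\|\le Cs$.

**Step 2: Closeness to the optimal barrier.** Since $\mu(\mathcal Lu-u)=0$,

$$\mu(|\mathcal Lu-u|)=2\mu((\mathcal Lu-u)^+)\le2\varepsilon.$$

Also $\mu(|\mathcal Lg|)\le\mu(|g|)$ for every $g\in BV$. Hence $\mu(|\mathcal L^tu-u|)\le2t\varepsilon$. By (5), $|\mathcal L^tu-h|\le Cs\theta^t$. Taking $t=\lceil C\log(M/\varepsilon)\rceil$ gives, for a suitable $C_1$,

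$$\mu(|u-h|)\le C\varepsilon\log(M/\varepsilon)\le M\zeta J_n/8.$$

**Step 3: Steep rises.** Call one of the $M$ points $y$ *good* if there are states $x^-\in(y-\delta,y)$ and $x^+\in(y,y+\delta)$ at which $|u-h|<J_n/4$. These intervals are pairwise disjoint, and each point that is not good contributes at least $\zeta J_n/4$ to $\mu(|u-h|)$. So at least $M/2$ points are good.

At $x^\pm$ we have $u<2h$, and thus $u=\kappa v$. Put $\Lambda=J_n/(4\delta)$ and $G(x)=\kappa v(x)-\Lambda x$. By Lemma 2(2),

$$G(x^+)-G(x^-)>J_n/2-2\delta\Lambda=0.$$

**Step 4: Falls in between.** Let $y<\tilde y$ be consecutive good points, with states $x^\pm$ and $\tilde x^\pm$. The gap $[x^+,\tilde x^-]$ has length at least $3\Delta/4$. At most $|\mathcal O_{\le j}|$ gaps meet $\mathcal O_{\le j}$. On at most $4\operatorname{Var}(h-g_j)/(\Lambda\Delta)$ gaps, the variation of $h-g_j$ exceeds $\Lambda\Delta/4$.

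On every other gap $g_j$ is constant, and

$$G(\tilde x^-)-G(x^+)\le\frac{\Lambda\Delta}4+\frac{J_n}2-\frac{3\Lambda\Delta}4<0,$$

since $J_n/2=2\delta\Lambda\le\Lambda\Delta/4$. For each such gap, $x^-$ and $\tilde x^-$ lie in different monotone pieces of $G$. There are at least $M/2-1$ gaps in total, and (7) follows. ∎

**Corollary 1.** *There is a constant $C_2$ such that, if $L\ge n\ge1$ and $\mathcal O_{\le n}$ contains $M$ points pairwise at least $e^{-L}$ apart, then every $\varepsilon$-barrier with $0<\varepsilon\le e^{-C_2L}$ has size at least $M/2-2$.*

*Proof.* Assume $M\ge3$ and discard the two extreme points. Apply Theorem 2 with $j=0$, $\Delta=e^{-L}$ and $\delta=J_n\Delta/16\ge e^{-CL}$.

Each interval in the mass condition lies in $\mathcal X$ and contains a cylinder of length at least $\lambda\delta/3$. By Lemma 2(3) we may take $\zeta=e^{-CL}$. Since $M\le e^L+1$, the accuracy condition holds when $C_2$ is large. The last term of (7) is $\operatorname{Var}h\le1$. ∎

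### 3.4 An Arithmetic Classification

It remains to count the points of $\mathcal O_{\le n}$ and to separate them.

**Lemma 4 (Growth).** *For each $\lambda$ and almost every $c$:*

1. *if $b$ is a Pisot number, then $|\mathcal O_{\le n}|=\Theta(n)$;*
2. *if $b$ is a Salem number of degree $D$, then $|\mathcal O_{\le n}|=\Theta(n^{D-1})$;*
3. *otherwise, $|\mathcal O_n|\ge e^{n/C}$ for all large $n$.*

The proof is in the Appendix.

**Lemma 5 (Separation).**

1. *For algebraic $\lambda$, almost every $c$ and all large $n$, distinct points of $\mathcal O_{\le n}$ are at least $e^{-Cn}$ apart.*
2. *For almost every $\lambda$, every $c$ and all large $n$, distinct points of $\mathcal O_n$ are at least $e^{-Cn}$ apart.*
3. *For transcendental $\lambda$, every $c$ and infinitely many $n$, distinct points of $\mathcal O_n$ are at least $n^{-Cn}$ apart.*

*Proof.* Two points of $\mathcal O_n$ differ by $(b-1)b^nQ(\lambda)$, where $Q\in\mathcal Q$ has degree at most $n$.

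(1) By Liouville's inequality, $Q(\lambda)\ne0$ implies $|Q(\lambda)|\ge e^{-Cn}$. This handles words of equal length. If $|w|\ne|w'|$, then $y_w-y_{w'}$ is affine in $c$ with slope of modulus at least $b-1$. There are at most $4^{n+1}$ such pairs of length at most $n$. By the Borel–Cantelli lemma, for almost every $c$ and large $n$, all these differences have modulus at least $8^{-n}$.

(2) Let $Z_n$ be the set of roots of nonzero $Q\in\mathcal Q$ of degree at most $n$. By Jensen's formula, the number of nonzero roots of $Q$ of modulus at most $(1+\lambda)/2$, counted with multiplicity, is bounded in terms of $\lambda$. Factoring $Q$ therefore gives

$$|Q(\lambda)|\ge e^{-Cn}\operatorname{dist}(\lambda,Z_n)^C.\tag{8}$$

Since $|Z_n|\le n3^{n+1}$, almost every $\lambda$ satisfies $\operatorname{dist}(\lambda,Z_n)\ge4^{-n}$ for large $n$.

(3) The roots of a squarefree integer polynomial of degree $D$ and Mahler measure $H$ are at least $D^{-(D+2)/2}H^{-(D-1)}$ apart [13]. Apply this to the squarefree part of a product of two polynomials as above, for which $D\le2n$ and $H\le n+1$. It shows that distinct points of $Z_n$ are at least $n^{-4n}$ apart for large $n$.

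Suppose that $\operatorname{dist}(\lambda,Z_n)<n^{-5n}$ for all large $n$. Then the points of $Z_n$ and $Z_{n+1}$ nearest to $\lambda$ eventually coincide, so $\lambda$ is algebraic. This contradiction and (8) prove the claim. ∎

**Theorem 3 (Classification of Barrier Size).** *For each $\lambda\in[1/2,1)$, almost every $c$ and all sufficiently small $q>0$:*

1. *if $1/\lambda$ is a Pisot number, then $S(k)=\Theta(\log k)$;*
2. *if $1/\lambda$ is a Salem number of degree $D$, then $S(k)=\Theta(\log^{D-1}k)$;*
3. *for every other algebraic $\lambda$, and for almost every $\lambda$, $\;k^{1/C}\le S(k)\le Ck$ for all large $k$;*
4. *for every transcendental $\lambda$, $\;S(k)\ge k^{1/(C\log\log k)}$ for infinitely many $k$.*

*In particular, $S(k)$ is polylogarithmic if and only if $1/\lambda$ is a Pisot or Salem number.*

*Proof.* The upper bounds follow from Lemma 4 and Theorem 1, with $n=\lceil C\log k\rceil$ or $n=0$.

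By Lemmas 2 and 3, there is a $(C/k)$-barrier of size at most $S(k)$. In cases 1–3, apply Corollary 1 with $L=O(n)$ and $n=\lfloor(\log k)/C'\rfloor$ for a large constant $C'$. Lemmas 4 and 5 supply the points. In case 4, take $n$ from Lemma 5(3), $L=Cn\log n$ and $k=\lceil Ce^{C_2L}\rceil$. Then $n=\Theta(\log k/\log\log k)$, and Lemma 4(3) supplies $e^{n/C}$ points. ∎

### 3.5 The Polynomial Exponent

Typically there are about $(2\lambda)^n$ jumps of height about $2^{-n}$. The next theorem shows that an accurate barrier has to resolve those of height above roughly $1/k$.

**Theorem 4 (Exponent of Barrier Size).** *Let $\lambda=2^{-1/m}$ for an integer $m\ge2$, or let $\lambda\in(1/2,2/3)$ lie outside a fixed null set. For almost every $c$, every $\eta>0$ and all sufficiently small $q>0$,*

$$k^{\log_2(2\lambda)-\eta}\le S(k)\le k^{\log_2(2\lambda)+\eta}\qquad\text{for all large }k.$$

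*Proof.* Put $\Gamma=2\lambda$. It suffices to prove the bounds for small rational $\eta$, with errors $O(\eta)$ whose implied constants depend only on $\lambda$.

**Step 1: Properties of $\lambda$.** Call a word $w$ of length $n$ *crowded* if $|[w]-[w']|\le n^{-3}\Gamma^{-n}$ for another word $w'$ of that length. We check (P1), (P2) and

- (P3) the proportions of crowded words are summable over $n$.

For $\lambda=2^{-1/m}$, grouping digits modulo $m$ shows that $\nu$ is a convolution of $m$ uniform laws. Its density is bounded and is positive on $(0,1)$, which gives (P1) and (P2). A nonzero $Q\in\mathcal Q$ of degree less than $n$ is not divisible by $X^m-2$, because its lowest nonzero coefficient is odd. So the norm of $Q(b)$ is a nonzero integer. The other $m-1$ conjugates of $Q(b)$ are $O(b^n)$, whence $|Q(b)|\ge b^{-(m-1)n}/C=\Gamma^{-n}/C$. Thus no long word is crowded.

For almost every $\lambda\in(1/2,2/3)$, Proposition 2 gives (P1) and (P2). If $w$ and $w'$ first differ at position $j$, then $[w]-[w']=\pm b^{n-j}G(\lambda)$ with $G$ as in Proposition 3. This pair can cause crowding only when $|G(\lambda)|\le n^{-3}2^{j-n}$. For given $w$ and $j$ there are $2^{n-j}$ words $w'$. Hence the proportion of crowded words has integral $O(n^{-2})$ over $\lambda$, and (P3) holds almost everywhere.

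**Step 2: Many usable points.** Let $\varphi$ be the density of $\nu$, extended by zero. Put $\chi=2/\log\Gamma$ and $\delta_n=\Gamma^{-n}e^{-(\chi+3)\eta n}$. For $|w|=n$, call the pair $(w,y)$ *bad* if

- $w$ is crowded, or
- $\varphi(y)>n^2$, or
- one of $(y-\delta_n,y)$ and $(y,y+\delta_n)$ has $\nu$-mass at most $\delta_n/n^2$.

Let $w$ be uniform and $y\sim\nu$ be independent. The second event has probability at most $\|\varphi\|_2^2/n^2$. For the third, cover $\mathcal X$ by $\lceil1/\delta_n\rceil$ cells of length $\delta_n$. In each cell, the points with mass at most $\delta_n/n^2$ between them and a given end of the cell themselves have mass at most $\delta_n/n^2$. So the third event has probability at most $4/n^2$. By (P3), the probabilities of being bad are summable.

Self-similarity of $\nu$ gives, for almost every $c$,

$$\varphi(c)=\Gamma^{-n}\sum_{|w|=n}\varphi(y_w).$$

The terms with $(w,y_w)$ bad have integral over $c$ equal to the probability of being bad. For almost every $c$ their contribution therefore tends to zero, and $\varphi(c)>0$. So for large $n$ there are at least $M=\lceil\Gamma^n/n^3\rceil$ words with $y_w\in\mathcal X$ and $(w,y_w)$ not bad. Their points are at least $\Delta=(b-1)n^{-3}\Gamma^{-n}$ apart. The exceptional set of $c$ does not depend on $q$.

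**Step 3: Upper bound.** We have $K_n\le2^n\sup_y\nu([y-\lambda^n,y+\lambda^n])$. By (P2), $\theta=\lambda e^\eta$ is admissible. Take $q$ so small that Section 3.1 applies with this $\theta$ and that $a_*\le e^\eta$. Then

$$|\mathcal O_{\le j}|\le C\Gamma^je^{\eta j},\qquad\operatorname{Var}(h-g_j)\le C\lambda^je^{\eta j},\qquad J_n\ge2^{-n}e^{-\eta n}/C.\tag{9}$$

Theorem 1 with $n=\lceil\log_2k\rceil$ gives $S(k)\le C\Gamma^ne^{\eta n}$, as required.

**Step 4: Lower bound.** Let $A$ be one of the two intervals of length $\delta_n$ next to a point from Step 2. Let $\ell$ be least with $\lambda^\ell\le\delta_n^2$, so that $\ell=O(n)$. Any cylinder of length $\lambda^\ell$ that contains a point of $A$ farther than $\lambda^\ell$ from the ends of $A$ lies in $A$. By (P2),

$$2^{-\ell}|\{w\in\{0,1\}^\ell:I_w\subseteq A\}|\ge\nu(A)-C\delta_n^{3/2}\ge\frac{\delta_n}{2n^2}.$$

Lemma 2(3) now gives the mass condition with $\zeta=e^{-\eta\ell}\delta_n/(2n^2)$. Thus $M\zeta J_n\ge2^{-n}e^{-O(\eta)n}$ for large $n$.

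Take $j=\lfloor(1-\chi\eta)n\rfloor$. By (9),

$$|\mathcal O_{\le j}|\le C\Gamma^ne^{-\eta n},\qquad \frac{\delta_n\operatorname{Var}(h-g_j)}{J_n\Delta}\le Cn^3\Gamma^ne^{-\eta n}.$$

Both quantities are $o(M)$. By Theorem 2, every $\varepsilon$-barrier with $\varepsilon\le2^{-n}e^{-O(\eta)n}$ has size at least $M/4$. Take $\varepsilon=C/k$ from Lemma 3 and the largest permitted $n$. This gives $S(k)\ge k^{\log_2\Gamma-O(\eta)}$. ∎

**Corollary 2 (Other Certificates).** *Fix $F\ge1$. The lower bounds of Theorems 3 and 4 hold under the same hypotheses, with constants depending on $F$, for the size of:*

1. *any piecewise polynomial dissipative barrier, with any permitted $N$ and $\beta$, whose bound (3) is at most $F\cdot\mathbb P(N_{\mathcal T}(N)\ge k)$;*
2. *any counter certificate with $v_0\le Fp_k$ on $\mathcal T$.*

*Proof.* Both bounds are at most $1.11F\alpha_*^k$, so Lemma 3 applies. The lower-bound proofs used only the resulting $(C/k)$-barrier. ∎

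*Remark 1 (ReLU barriers).* A ReLU network with one input and $H$ hidden layers of width $W$ has at most $(W+1)^H$ affine pieces, since each neuron adds at most one breakpoint per piece of the preceding layer. A ReLU barrier that is accurate in the sense of Problem 1 therefore needs $(W+1)^H\ge S(k)/2$. At fixed depth, its width must grow polynomially in $k$ in the settings of Theorem 3(3) and Theorem 4.

## 4 Illustrating Examples

**Example 1 (Dependence on the Contraction Rate).** Table 1 lists instances of Theorems 3 and 4. The size is not monotone in $\lambda$.

*Table 1. Optimal size for almost every $c$ and sufficiently small $q$.*

| $\lambda$ | $1/\lambda$ | $S(k)$ |
|---|---|---|
| $0.5$ | Pisot | $\Theta(\log k)$ |
| $0.580\ldots$ | Salem root of $x^4-x^3-x^2-x+1$ | $\Theta(\log^3k)$ |
| $0.618\ldots$ | golden ratio, Pisot | $\Theta(\log k)$ |
| $0.707\ldots$ | $2^{1/2}$ | $k^{0.5\pm\eta}$ |
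| $0.850\ldots$ | Lehmer's number, Salem of degree 10 | $\Theta(\log^9k)$ |
| $0.933\ldots$ | $2^{1/10}$ | $k^{0.9\pm\eta}$ |

**Example 2 (Rational Data).** Let $c\in(0,1)$ be rational and let $q$ be sufficiently small.

For $\lambda=1/2$, every $y_w$ has a denominator dividing that of $c$. So $\bigcup_n\mathcal O_n$ is finite (compare [3]), and $h=\lim g_n$ is a step function. One barrier of constant size is then accurate for all $k$. In particular, "almost every $c$" cannot be dropped from Theorem 3.

Now let $\lambda=0.9$. Feng and Sidorov [8, Theorem 1.5] show that, if $b<(1+\sqrt5)/2$, every $c\in(0,1)$ lies in $I_w$ for at least $e^{n/C}$ words of each large length $n$. As $10/9$ is not an algebraic integer, these words give distinct points of $\mathcal O_n$. The points are at least $9^{-n}$ apart. Lemma 3 and Corollary 1 give $S(k)\ge k^{1/C}$ for large $k$.

**Discussion.** With the coefficient $0.5$ used in [23] and a rational target, accuracy and independence of $k$ are compatible. Replacing $0.5$ by $0.9$ forces polynomial growth for every target $[c,1]$.

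## 5 Conclusion

For a scalar linear system with two-valued noise and rare failures, the size of an accurate piecewise polynomial occupation-time barrier is governed by the arithmetic of the contraction rate. For typical targets it ranges from $\Theta(\log k)$ to $k^{1-\eta}$, and it never exceeds $O(k)$.

The results concern upper bounds with bounded relative error. They do not exclude more succinct representations, such as networks of growing depth. We also leave open the exact exponent for fixed $q$, for rational $\lambda\ne1/2$, and for typical $\lambda>2/3$.

## Appendix

We prove Lemma 4. Put $R=1/(b-1)$. For words $u,u'$ of equal length with $|[u]-[u']|<R$, the cylinders $I_u$ and $I_{u'}$ overlap in a fraction $1-|[u]-[u']|/R$ of their length. We discard the countably many $c$ for which $y_w=y_{w'}$ for some words of different lengths.

### A.1 Upper Bounds and the Pisot Case

Let $b$ be a Pisot or Salem number of degree $D$. The Minkowski embedding maps $\mathbb Z[b]$ to a lattice in $\mathbb R^D$. If $|w|=n$ and $y_w\in\mathcal X$, then $[w]$ lies in an interval of length $R$ that depends only on $n$ and $c$. The conjugates of $[w]$ are bounded at the conjugates of $b$ inside the unit disc. They have modulus at most $n$ at those on the unit circle.

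Counting lattice points gives $|\mathcal O_n|=O(1)$ in the Pisot case and $|\mathcal O_n|=O(n^{D-2})$ in the Salem case. Since the sets $\mathcal O_n$ are nonempty and disjoint, this proves part 1 and the upper bound in part 2.

### A.2 Overlapping Words and Tilings

**Lemma 6.** *Let $b\in(1,2)$ be algebraic, with a conjugate $\sigma\ne b$ of modulus at least one. There is $R'<R$ such that $Q(\sigma)$ is unbounded on $\{Q\in\mathcal Q:|Q(b)|\le R'\}$.*

*Proof.* The number $b$ is not Pisot, so Proposition 1 applies. Also $R>1$.

**Case $|\sigma|=1$.** The number $\sigma$ is not a root of unity. Let $e_i=1$ if $i\ge2$ and $\operatorname{Re}\sigma^{-i}\ge1/2$, and let $e_i=0$ otherwise. Choose $Q_j\in\mathcal Q$ with $|Q_j(b)-\sum_{i\le j}e_ib^{-i}|\le b^{-j}/(2b)$, and put

$$\tilde Q_j=X^jQ_j-\sum_{i=1}^je_iX^{j-i}\in\mathcal Q.$$

Both $|Q_j(b)|$ and $|\tilde Q_j(b)|$ are at most $R'=R-1/(2b)$. On the other hand, $|Q_j(\sigma)|+|\tilde Q_j(\sigma)|\ge|\sum_{i\le j}e_i\sigma^{-i}|\to\infty$.

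**Case $|\sigma|>1$.** Take $R'\in(1,R)$ and suppose that the values are bounded. For $x\in[0,1)$, let $e_i(x)\in\{0,1\}$ be the greedy digits, so that $b^jx-\sum_{i\le j}e_i(x)b^{j-i}\in[0,1)$ for all $j$. Put $\phi(x)=\sum_{i\ge1}e_i(x)\sigma^{-i}$.

Given $t\in(-1,1)$, choose $Q_j\in\mathcal Q$ with $|Q_j(b)-t|\le(R'-1)b^{-j}$. Whenever $x,y\in[0,1)$ and $x-y=t$, the polynomial

$$X^jQ_j-\sum_{i=1}^j(e_i(x)-e_i(y))X^{j-i}\in\mathcal Q$$

has modulus at most $R'$ at $b$. Its values at $\sigma$ are therefore bounded, and so $Q_j(\sigma)\to\phi(x)-\phi(y)$.

Thus $\phi(x)-\phi(y)$ depends only on $x-y$. As $\phi(0)=0$ and $\phi$ is bounded, $\phi$ is linear. But $\phi(b^{-1})=\sigma^{-1}$ and $\phi(b^{-2})=\sigma^{-2}$. This forces $\sigma=b$, a contradiction. ∎

A *tiling* of a closed interval $A\subseteq\mathcal X$ is a set $\Pi$ of nonempty words with $\sum_{w\in\Pi}\lambda^{|w|}|w|^2<\infty$, whose cylinders lie in $A$, have disjoint interiors and cover almost all of $A$. If no interval is named, then $A=\mathcal X$.

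**Lemma 7.** *Every closed interval $A\subseteq\mathcal X$ of positive length has a tiling with $\sum_w\lambda^{|w|}|w|^2\le C$, where $C$ depends only on $\lambda$.*

*Proof.* Choose a cylinder that contains the midpoint of $A$ and has length in $(\lambda|A|/2,|A|/2]$. Remove it and repeat on the remaining intervals. Round $j\ge0$ selects at most $2^j$ cylinders from a set of measure at most $(1-\lambda/2)^j$.

For $0<\gamma<1$ we have $|w|^2\le C_\gamma\lambda^{-\gamma|w|}$. By Hölder's inequality, round $j$ contributes at most $C_\gamma2^{j\gamma}(1-\lambda/2)^{j(1-\gamma)}$. This is summable for small $\gamma$. ∎

To *read* a point $x$ with a tiling $\Pi$ is to find the word $w\in\Pi$ with $x\in I_w$ and to replace $x$ by $f_w^{-1}(x)$. If $x$ is uniform, then $w$ has probability $\lambda^{|w|}$, and the new point is uniform and independent of $w$. We write $\mathbb E_\Pi$ for the expectation over $w$. Starting from $c$, the concatenation $W$ of the words read always satisfies $y_W\in\mathcal X$.

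Let $u\ne u'$ have equal length, and suppose that $A=I_u\cap I_{u'}$ has positive length. Their *associated tilings* $\Pi^0$ and $\Pi^1$ agree outside $A$. On $A$, the first uses the words $uw$, where $w$ ranges over the tiling of $f_u^{-1}(A)$ from Lemma 7. The second does the same with $u'$.

### A.3 Proof of Lemma 4(3)

**Step 1: Two words that never merge.** We find $u,u'$ as above such that $[uw]\ne[u'w']$ whenever $|w|=|w'|$. If no nonzero $Q\in\mathcal Q$ vanishes at $b$, take $u=0$ and $u'=1$.

Otherwise $b$ is an algebraic integer. Being neither Pisot nor Salem, it has a conjugate $\sigma\ne b$ with $|\sigma|>1$. By Lemma 6, choose $Q\in\mathcal Q$ with $|Q(b)|<R$ and $|Q(\sigma)|>1/(|\sigma|-1)$. Write its coefficient string as $u-u'$. An equality $[uw]=[u'w']$ with $|w|=j$ would persist when $b$ is replaced by $\sigma$. This is impossible, because $|\sigma^jQ(\sigma)|>\sum_{i<j}|\sigma|^i$.

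**Step 2: Random reading.** Let $c$ be uniform. Read it $M$ times, choosing between $\Pi^0$ and $\Pi^1$ by independent fair coins. A step *branches* if the current point lies in $A$. The word lengths and branching indicators form an i.i.d. sequence. So almost surely, for large $M$, the total length is at most $CM$ and at least $|A|M/2$ steps branch.

By Fubini's theorem, for almost every fixed $c$ and all large $M$, this event has probability at least $1/2$ over the coins. Each sequence of words in the event has probability at most $2^{-|A|M/2}$. Hence there are at least $2^{|A|M/2-1}$ such sequences.

Two of them first differ at a branching step, where one continues with $u$ and the other with $u'$. Extend all the concatenations to any common length $n\ge CM$, keeping $c$ in their cylinders. By Step 1 they give distinct points of $\mathcal O_n$. ∎

### A.4 Proof of the Lower Bound in Lemma 4(2)

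Let $\sigma_1,\dots,\sigma_t$, with $t=(D-2)/2$, be the conjugates of $b$ on the upper unit semicircle. Give $\mathbb C^t$ its real inner product, and put

$$U=\operatorname{diag}(\sigma_l^{-1}),\qquad z(w)=\Big(\sum_iw_i\sigma_l^{-i}\Big)_{l\le t}.$$

Then $U$ is unitary, $z(uw)=z(u)+U^{|u|}z(w)$, and $|z(w)|\le\sqrt t\,|w|$. Words with different pairs $(|w|,z(w))$ have different points $y_w$; for equal lengths this follows by conjugation. We shall choose tilings so as to steer $z$ to many targets.

**Step 1: Each coordinate can be influenced.** Fix a tiling $\Pi_0$. No $\sigma_l$ is a root of unity, so $\mathbb E_{\Pi_0}\sigma_l^{-|w|}\ne1$. Hence some $o\in\mathbb C^t$ satisfies $o=\mathbb E_{\Pi_0}[z(w)+U^{|w|}o]$. Define

$$\Phi(w)=z(w)+U^{|w|}o,\qquad G(\Pi)=\mathbb E_\Pi\Phi(w)-o.$$

Appending a word read with $\Pi$ to a word of length $T$ changes $\Phi$ by $U^TG(\Pi)$ in expectation. Also $G(\Pi_0)=0$.

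Fix $l$. Take $Q$ from Lemma 6 with $\sigma=\sigma_l$, and write its coefficient string as $u-u'$. The associated tilings satisfy

$$G_l(\Pi^0)-G_l(\Pi^1)=|A|\,\big(z_l(u)-z_l(u')+O(1)\big).$$

The error is uniform in $Q$. Indeed, $f_u^{-1}(A)$ and $f_{u'}^{-1}(A)$ have length at least $1-R'/R$, so Lemma 7 bounds the conditional mean length of the word that follows $u$ or $u'$. Since $|z_l(u)-z_l(u')|=|Q(\sigma_l)|$ is unbounded, some tiling has $G_l\ne0$.

**Step 2: Drift in every direction.** Let $e$ be a unit vector. Choose $l$ with $e_l\ne0$ and $\Pi$ with $G_l(\Pi)\ne0$. Put $\psi(T)=\langle U^TG(\Pi),e\rangle$. Fix a word $w_0\in\Pi_0$, of length $\ell$.

The $2t$ numbers $\sigma_i^{\pm\ell}$ are distinct. Otherwise a Galois automorphism would give $b^\ell=\sigma^\ell$ for a conjugate $\sigma\ne b$, although $|\sigma|\le1$. Summing geometric series, we find that as $j_0\to\infty$, uniformly in $T$,

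$$\frac1{j_0}\sum_{j<j_0}\psi(T+j\ell)\to0,\qquad\frac1{j_0}\sum_{j<j_0}\psi(T+j\ell)^2\to\frac12\sum_i|G_i(\Pi)e_i|^2>0 .$$

As $\psi$ is bounded, there are $\gamma>0$ and $j_0$ such that every $T$ admits some $j<j_0$ with $\psi(T+j\ell)\ge\gamma$.

Now read with $\Pi$ when the current total length $T$ has $\psi(T)\ge\gamma$, and with $\Pi_0$ otherwise. The drift of $\langle\Phi,e\rangle$ is at least $\gamma$ in the first case and zero in the second. In any $j_0$ consecutive steps, $\Pi$ is used with conditional probability at least $\lambda^{\ell j_0}$, since reading $w_0$ repeatedly leads to such a $T$.

The difference $\Phi-z$ is bounded. So after a sufficiently large fixed number of steps, the concatenated words form a tiling with $\mathbb E\langle z,e\rangle>1$. By compactness of the unit sphere, finitely many tilings serve all $e$. Let $K\ge1$ bound $t\,\mathbb E|w|^2$ over this finite family.

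**Step 3: Steering to a target.** Let $c$ be uniform, and let $\xi\in\mathbb C^t$ satisfy $|\xi|\le M/4$. Let $W_j$ be the concatenation after $j$ steps, and put $V_j=|\xi-z(W_j)|$. At each step choose a tiling $\Pi$ from the family with

$$\langle U^{|W_j|}\mathbb E_\Pi z,\ \xi-z(W_j)\rangle\ge V_j.$$

Conditionally on the past, $\mathbb EV_{j+1}^2\le V_j^2-2V_j+K$. When $V_j\ge K$ this is at most $(V_j-\frac12)^2$, so the drift of $V_j$ is then at most $-\frac12$. Otherwise the drift is at most $K$. The increments of $V_j$ and of $|W_j|$ have conditional second moments at most $K$.

By Chebyshev's inequality, with probability $1-O(1/M)$ uniformly in $\xi$, the martingale part of $V_M-V_0$ is at most $M/8$ and $|W_M|\le2KM$. Call $\xi$ *successful* in that event. The number $n_\xi$ of indices $j<M$ with $V_j<K$ then satisfies

$$0\le V_M\le\frac M4-\frac M2+\Big(K+\frac12\Big)n_\xi+\frac M8 .$$

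Hence $n_\xi\ge M/(8K+4)$.

**Step 4: Counting.** Take at least $M^{D-2}/C$ targets in the ball of radius $M/4$, pairwise at least $2K$ apart. By Markov's inequality, at least half are successful with probability $1-O(1/M)$. By the Borel–Cantelli lemma, for almost every $c$ this holds for all large powers of two $M$.

Consider the nonempty words $W_j$ with $j<M$ and $V_j<K$ belonging to successful targets. For one target they have different lengths. For different targets they have different values of $z$. They therefore give at least $M^{D-1}/C$ distinct points of $\mathcal O_{\le\lceil2KM\rceil}$. Since $|\mathcal O_{\le n}|$ is nondecreasing in $n$, we conclude that $|\mathcal O_{\le n}|=\Omega(n^{D-1})$. ∎
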